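# ON THE LIMITS OF MULTIPLIER ADJUSTMENT FOR THE QUADRATIC ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

We study Lagrangean relaxations of the quadratic assignment problem of order $n$ whose constraints do not depend on the data and whose costs are non-negative combinations of the data. Suppose that such a relaxation has at most $N$ variables and $N$ multipliers, and is evaluated through nested linear subproblems with at most $R$ equations each. If $R\log^2N\log n$ is at most a small constant times $n^2$, there is an instance on which the Frieze–Yadegar bound is exact and positive, while every monotone ascent that starts from zero and changes at most $R$ multipliers per step stays at the bound 0. For relaxations of levelling type, no choice of multipliers gives more than 0. Thus neither polynomially many extra variables and constraints, nor steps involving $n^{2-\epsilon}$ multipliers, can make such an ascent approximate the Frieze–Yadegar bound within any factor.

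quadratic assignment problem * dual ascent * Lagrangean relaxation * lower bounding techniques

## 1. Introduction

Call a pair $e=(i,p)$ of a facility and a location a *cell*. The Quadratic Assignment Problem of order $n$ is

$$\text{(QAP):}\quad OPT=\text{Min}\Big\{z(x)=\sum_{e,e'}a_{ee'}x_ex_{e'}\ \Big|\ x\text{ is an }n\times n\text{ permutation matrix}\Big\},$$

with the linear costs on the diagonal of $A=(a_{ee'})$. The bound $FYB$ of Frieze and Yadegar [11] is the minimum of $\sum a_{ee'}y_{ee'}$ over $x,y\ge0$ subject to the following conditions. All row and column sums of $x$ are 1. For each $e$ we have $y_{ee}=x_e$, and both $n\times n$ arrays $(y_{ee'})_{e'}$ and $(y_{e'e})_{e'}$ have all row and column sums equal to $x_e$.

In [11] this value is approached by subgradient steps in $2n^3$ multipliers. Assad and Xu [3] keep only $n^2$ multipliers and adjust them by their Levelling algorithm, whose bounds never decrease but may fall short of $FYB$. Later work applied monotone ascent to ever larger formulations [2,8,13,15], up to levels 2 and 3 of the reformulation-linearization technique (RLT) [1,14]. We ask whether *some* formulation of reasonable size lets such a method always reach $FYB$.

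To pose the question, index the variables by the nodes of a tree with root 0, and let $C(t)$ be the set of children of $t$. Consider

$$\text{(P):}\quad\text{Min}\ \sum_t c_t(A)w_t,$$

$$\text{s.t.}\quad w\ge0,\quad w_0=1,\quad M_tw_{C(t)}=w_td_t\ \text{ for all }t,\tag{1}$$

$$Gw=0.\tag{2}$$

The tree and the real arrays $M_t$, $d_t$, $G$ may depend on $n$ in any way, but not on $A$. We call $\{\xi\ge0\mid M_t\xi=d_t\}$ the *subproblem* at $t$, and (2) the *linking equations*. We make two assumptions.

**Assumption 1.** Each $c_t(A)$ is a linear form in $A$ with non-negative coefficients. For each permutation matrix $x$ there is a feasible $w^x$ with $c(A)w^x=z(x)$ for all $A$.

**Assumption 2.** There are at most $N$ variables and at most $N$ linking equations, and each subproblem has at most $R$ equations. For $t\ne0$, the only $\xi\ge0$ with $M_t\xi=0$ is $\xi=0$.

Let $Q$ be the polyhedron (1). Relaxing (2) gives the lower bound

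$$L(u)=\inf\{c(A)w+uGw\mid w\in Q\},$$

which is computed by solving the subproblems from the leaves to the root. The Lagrangeans of [3] and [11] have this form, with two levels of assignment problems. An *$R$-ascent* is a sequence $u^0=0,u^1,u^2,\dots$ in which consecutive vectors differ in at most $R$ components and $L(u^m)\ge L(0)$ for all $m$. The components and their new values may be chosen with unlimited computation, and all subproblems are re-solved at each step.

We show in Sections 2–4 that, when $N$ is polynomial in $n$, an $R$-ascent cannot approximate $FYB$ unless $R=\Omega(n^2/\log^3n)$. Section 5 applies this to known procedures. It also treats formulations of levelling type, in which all multipliers move at once.

It is well known that block ascent can stall on a given formulation; see Dlask [9] for its relation to constraint propagation. Bessiere et al. [6] used monotone circuits to rule out all small decompositions of certain propagators. Fiorini and Pashkovich [10] and Hertrich and Stargalla [17] proved exponential bounds for classes of dynamic programs. In these three papers the linear assignment problem is a hard case, whereas here it is a free subroutine. Indeed, for $R$ near $n^2$, the direct simulation of one step by a monotone circuit costs more than listing all assignments. Sheshadri [20] does allow linear programs as gates, but his hard functions are therefore hard for linear programming. Our instances are solved by a compact linear program.

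The proof borrows from monotone circuit complexity. We lift a locally consistent system by a random colouring and analyse it with spread families, as in [12,16,19]. Real values are handled by a threshold argument that also appears in [20]. The additional ingredients are an embedding that gives each variable of the system almost $n^2$ values, and a two-stage argument that handles all sparse directions and all dual solutions of the subproblems simultaneously.

## 2. Development of the main result

Logarithms are to base 2, and $n,N\ge2$, $R\ge1$ are integers.

**Theorem 1.** *There is an absolute constant $\eta>0$ with the following property. Let* (P) *satisfy Assumptions 1 and 2 with*

$$R\log^2N\,\log n\le\eta n^2.\tag{3}$$

*Then there is a symmetric matrix $A$ with entries in $\{0,1,2\}$ such that $FYB=OPT>0$, while every $R$-ascent has $L(u^m)=0$ for all $m$.*

**Corollary.** *Let* (P) *satisfy Assumptions 1 and 2. Suppose that for every $A\ge0$ with $FYB>0$, some $R$-ascent reaches a positive bound. If $N=n^{O(1)}$, then $R=\Omega(n^2/\log^3n)$. If $R=O(n)$, then $N\ge2^{\Omega(\sqrt{n/\log n})}$.*

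The ascent is trapped by a face of $Q$. For a set $Z$ of nodes, let $Q_Z$ consist of the points of $Q$ that vanish outside $Z$.

**Proposition 1.** *Under the hypotheses of Theorem 1, there are a symmetric matrix $A$ with entries in $\{0,1,2\}$ and $FYB=OPT>0$, and a set $Z$ containing the root, such that:*

(a) *$c_t(A)=0$ for all $t\in Z$;*

(b) *for every $\lambda$ with at most $R$ non-zero components, every $t\in Z$ and every $\epsilon>0$, some $w\in Q_Z$ satisfies $\lambda Gw<\epsilon w_t$.*

This is proved in Section 4.

**Proof of Theorem 1.** Take $A$ and $Z$ from Proposition 1. By (b), $Q_Z$ is not empty. Since $c(A)\ge0$, we have $L(u^m)\ge L(0)\ge0$. It is therefore enough to show that

$$c(A)w+u^mGw=0\quad\text{for all }w\in Q_Z.\tag{4}$$

For $m=0$ this follows from (a). Assume (4) and put $\lambda=u^{m+1}-u^m$. Then $\lambda Gw\ge L(u^{m+1})\ge0$ on $Q_Z$. By linear programming duality, there are numbers $g_t\ge0$ with

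$$\lambda Gw=\sum_{t\in Z}g_tw_t\quad\text{for all }w\in Q_Z,$$

where the constant term is included in $g_0w_0$. If some $g_t$ were positive, (b) would fail for $\epsilon=g_t$. Hence $\lambda Gw$ vanishes on $Q_Z$, and (4) holds for $m+1$. □

## 3. The instances

By Bollobás [7], almost every $d$-regular graph has at least $(d/2-\sqrt{d\ln2})|W|$ edges leaving each set $W$ of at most half its vertices. So there is an even constant $k_0\ge60000$ such that, for every even $k\ge k_0$, some 11-regular graph $H$ on $k$ vertices has at least $2|W|$ edges leaving each such set. Put

$$\eta=10^{-9}k_0^{-2},\quad r=\lceil\log N\rceil+1,\quad k=k_0r,\quad h=\lfloor n/(4k)\rfloor,\quad\kappa=hn/8.$$

Since $r\le3\log N$, condition (3) gives $Rk^2\log n\le10^{-8}n^2$. Hence $k\le10^{-4}n$, $h\ge n/(8k)$ and $\kappa\ge n^2/(64k)$. In particular,

$$\kappa/22176\ge70Rk\log n.\tag{5}$$

Give each vertex $v$ of $H$ its own set $F_v$ of $h$ facilities and its own set $L_v$ of $h-1$ locations. The other locations, at least $3n/4$ in number, form the *pool*. Define the sets of cells

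$$E_v=\{(i,p)\mid i\in F_v,\ p\notin L_v\},\qquad B_v=\{(i,p)\mid i\notin F_v,\ p\in L_v\}.$$

A *colour* for $v$ is a set of 6 of the 11 edges at $v$, so there are 462 colours. A *colouring* gives each cell of each $E_v$ a colour for $v$. For adjacent $v,v'$, let $O_{vv'}$ be the set of cells of $E_v$ whose colour contains the edge $vv'$. The colouring determines $A=A'+A''$, where for all adjacent $v,v'$

$$a'_{ee'}=1\ \text{ if }e\in O_{vv'},\ e'\in O_{v'v};\qquad a''_{ee'}=a''_{e'e}=1\ \text{ if }e\in B_v,\ e'\in E_{v'}.$$

All other entries are zero. The matrix $A$ is symmetric, with entries in $\{0,1,2\}$.

**Lemma 1.** *For every colouring, $FYB\ge k$.*

**Proof.** Write $x(\cdot)$ and $y(\cdot,\cdot)$ for sums over sets of cells. If all row and column sums of an array $\theta$ equal $\mu$, then $\theta(E_v)-\theta(B_v)=h\mu-(h-1)\mu=\mu$. Let $(x,y)$ be feasible and put $\bar O_{v'v}=E_{v'}\setminus O_{v'v}$. We obtain

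$$y(O_{vv'},E_{v'})\ge x(O_{vv'}),$$

$$y(O_{vv'},\bar O_{v'v})\le y(E_v,\bar O_{v'v})\le x(\bar O_{v'v})+y(B_v,E_{v'}).$$

Subtraction gives

$$y(O_{vv'},O_{v'v})+y(B_v,E_{v'})\ge x(O_{vv'})-x(\bar O_{v'v}).$$

Sum over all ordered pairs of adjacent vertices. The left side is at most $\sum a_{ee'}y_{ee'}$. Each cell of $E_v$ lies in six sets $O_{vv'}$ and five sets $\bar O_{vv'}$, so the right side is $\sum_vx(E_v)\ge k$. □

The conflict behind Lemma 1 cannot be seen on few vertices. A choice of colours for a vertex set $U$ is *proper* if no edge is in two of the colours. It is *good* if, for every $W$ with $|W|\le k/2$, it extends to a proper choice on $U\cup W$. Good choices are proper, and their restrictions are good. The next lemma is an expansion argument of the kind used in [5].

**Lemma 2.** *The empty choice is good. A good choice on $U$, with $|U|<5r$, has a good extension to any further vertex.*

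**Proof.** By Hall's theorem, a proper choice on $U$ extends to $U\cup W$ if and only if every $W'\subseteq W\setminus U$ meets at least $6|W'|$ unused edges. If $|W'|\le k/2$, then $W'$ meets at least $(11+2)|W'|/2$ edges, of which at most $6|U|$ are used. A violating set therefore has $|W'|<12|U|$. Thus the empty choice is good. Moreover, any choice on $U$ that is not good fails to extend for some $W$ with $|W|\le12|U|$; if it is improper, take $W=\emptyset$.

Suppose that none of the 462 extensions of a good choice to $v$ is good. Take such a set $W$ for each of them. Together with $v$, these sets contain at most $1+462\cdot60r\le k/2$ vertices. The original choice extends properly to all these vertices at once. The colour that it gives to $v$ yields a contradiction. □

A *selection* $\omega$ consists of one cell from each $E_v$, with distinct locations, all in the pool. Let $\Omega$ be the set of selections. Extend each $\omega$ in a fixed way to an assignment, sending the other facilities of $F_v$ to $L_v$ and all remaining facilities to the rest of the pool. This assignment has no cell in any $B_v$, and its cells in $\bigcup_v E_v$ are those of $\omega$. Let $w^\omega$ be the point that Assumption 1 provides for it. Given a colouring, we call a subset of a selection *good* if its colours form a good choice.

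A non-empty family $\mathcal F\subseteq\Omega$ is *$\rho$-spread over $K$* if all its members contain $K$ and, for every set $J$ of cells disjoint from $K$, at most a fraction $\rho^{-|J|}$ of them contain $J$. When a selection is drawn one cell at a time, each cell has at least $h(3n/4-k)\ge4\kappa$ equally likely values. So $\Omega$ is $4\kappa$-spread over $\emptyset$. The following facts are standard (compare [16]).

**Lemma 3.** *Let $\mathcal F$ be $2\rho$-spread over $K$, and let $\mathcal E\subseteq\mathcal F$.*

(a) *If $|\mathcal E|\ge|\mathcal F|/2$, then $\mathcal E$ is $\rho$-spread over $K$.*

(b) *If $|\mathcal E|\ge2^{-r}|\mathcal F|$, then some subfamily of $\mathcal E$ is $\rho$-spread over a set $K'\supseteq K$ with $|K'|\le|K|+r$.*

**Proof.** Part (a) follows from $2(2\rho)^{-|J|}\le\rho^{-|J|}$ for $J\ne\emptyset$. For (b), let $\mathcal E(K')$ denote the members of $\mathcal E$ that contain $K'$. Choose $K'\supseteq K$ to maximize $\rho^{|K'|}|\mathcal E(K')|$. Then $\mathcal E(K')$ is $\rho$-spread over $K'$. With $j=|K'\setminus K|$, we have $2^{-r}|\mathcal F|\le|\mathcal E|\le\rho^j|\mathcal E(K')|\le2^{-j}|\mathcal F|$. Hence $j\le r$. □

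From now on the cells are coloured independently and uniformly. Put $\delta=k\,2^{-\kappa/22176}$.

**Lemma 4.** *Let $\mathcal G$ be $\kappa$-spread over $K$. For each $\omega\in\mathcal G$, prescribe colours for some of the cells of $\omega\setminus K$. With probability at least $1-\delta$, the colouring agrees with the prescription of some $\omega$.*

The appendix derives this from a theorem of Bell [4].

A *test* is a triple $(K,\mathcal G,J)$, where $\mathcal G$ is $\kappa$-spread over $K$, and $J$ assigns to each $\omega\in\mathcal G$ a set $J(\omega)\subseteq\omega$ with $|K\cup J(\omega)|\le5r$. A colouring *fails* the test if $K$ is good but no $J(\omega)$ is good.

Each test is failed with probability at most $\delta$. To see this, condition on the colours of $K$ and suppose that they are good. For each $\omega$, Lemma 2 extends them to a good choice on $K\cup J(\omega)$. Apply Lemma 4 to these prescriptions.

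## 4. Construction of the trapping face

**Proof of Proposition 1.** Steps 1–3 produce a list of tests without reference to the colouring. Step 4 fixes a colouring that passes all of them, and Steps 5 and 6 verify (a) and (b).

*Step 1. Kernels.* Given a family $\mathcal X\subseteq\Omega$ and a node $t$, call $K$ a *$t$-kernel* if $|K|\le r$ and some subfamily of $\{\omega\in\mathcal X\mid w^\omega_t>0\}$ is $2\kappa$-spread over $K$. Start with $\mathcal X=\Omega$. As long as there are $t$ and $\omega\in\mathcal X$ such that $w_t^\omega>0$ but $\omega$ contains no $t$-kernel of the current family, delete $\omega$ and charge it to $t$.

Fewer than $2^{-r}|\Omega|$ selections are charged to any one node $t$. Otherwise, by Lemma 3(b), some of them would form a $2\kappa$-spread family over a set $K$ with $|K|\le r$. But then $K$ was a $t$-kernel when the first member of that family was deleted.

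Since $N2^{-r}\le1/2$, the final family $\mathcal X$ contains at least half of $\Omega$. From now on, kernels refer to this family. Every $\omega\in\mathcal X$ with $w_t^\omega>0$ contains a $t$-kernel. By Lemma 3(a), $\emptyset$ is a 0-kernel. For each $t$-kernel $K$, fix a family $\mathcal F_{t,K}$ as in the definition.

*Step 2. Thresholds.* Fix a node $t$, a $t$-kernel $K^*$, a vector $\lambda$ with at most $R$ non-zero components, and $\epsilon>0$. Define $\gamma$ by $\gamma w=\lambda Gw-\epsilon w_t$. Whenever $w_s^\omega>0$, put

$$V_s(\omega)=\frac1{w_s^\omega}\sum_{s'}\gamma_{s'}w_{s'}^\omega,$$

where $s'$ runs over $s$ and its descendants. By Assumption 2, a point of $Q$ that vanishes at a node also vanishes at its descendants. So, with $\xi_j^\omega=w_j^\omega/w_s^\omega$ for $j\in C(s)$, we have

$$M_s\xi^\omega=d_s,\qquad V_s(\omega)=\gamma_s+\sum_{j\in C(s),\ \xi_j^\omega>0}\xi_j^\omega V_j(\omega).\tag{6}$$

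Since $Gw^\omega=0$, we also have

$$V_0(\omega)=-\epsilon w_t^\omega<0\quad\text{for all }\omega\in\mathcal F_{t,K^*}.\tag{7}$$

Start with the family $\mathcal F_{t,K^*}$ and visit the nodes in a fixed order, children before parents. At node $s$, consider each current member $\omega$ with $w_s^\omega>0$. Look for a set $K_s(\omega)\subseteq\omega$ of at most $2r$ cells, and a subfamily $\mathcal G_s(\omega)$ of the current family that is $\kappa$-spread over $K_s(\omega)$, such that

$$w_s^{\omega'}>0\ \text{ and }\ V_s(\omega')\le V_s(\omega)\quad\text{for all }\omega'\in\mathcal G_s(\omega).\tag{8}$$

If they exist, let $J_s(\omega)$ be the union of $K_s(\omega)$ and an $s$-kernel contained in $\omega$. Thus $|J_s(\omega)|\le3r$. In every choice, take the first admissible object in a fixed list. Then delete, simultaneously, all $\omega$ for which the search failed.

Fewer than $2^{-r}|\mathcal F_{t,K^*}|$ members are deleted at $s$. Otherwise Lemma 3(b) would give a family of deleted members that is $\kappa$-spread over a set of at most $2r$ cells. The search would then have succeeded for a member of that family with the largest value of $V_s$.

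The family $\mathcal F'$ that remains at the end thus contains at least half of $\mathcal F_{t,K^*}$. By Lemma 3(a), it is $\kappa$-spread over $K^*$.

*Step 3. The list of tests.* For every choice of $t,K^*,\lambda,\epsilon$, list the test

$$(K^*,\mathcal F',J_0).\tag{9}$$

Also take any $s,\omega$ for which $J_s(\omega)$ is defined, any real vector $\alpha$ indexed by the rows of $M_s$, and any $\beta\in\{0,1\}$. Let $M_s^j$ be column $j$ of $M_s$. Suppose that for every $\omega'\in\mathcal G_s(\omega)$ there is a child $j$ of $s$ with

$$w_j^{\omega'}>0\quad\text{and}\quad\alpha M_s^j>\beta V_j(\omega'),\tag{10}$$

and let $j(\omega')$ be the first such child. The set $J_{j(\omega')}(\omega')$ is defined, because $\omega'$ survived the visits to all children of $s$. In this case list the test

$$\big(K_s(\omega),\ \mathcal G_s(\omega),\ \omega'\mapsto J_{j(\omega')}(\omega')\big).\tag{11}$$

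We count the distinct tests. The number $\Lambda=n^{2k}$ bounds $N+1$, $|\Omega|$, and the number of subsets of selections. So there are at most $3\Lambda^{R+4}$ ways to choose $t$, $K^*$, the support of $\lambda$, $s$, $\omega$, and one of the three cases (9), (11) with $\beta=0$, and (11) with $\beta=1$.

Once these are chosen, the test depends on $(\lambda,\epsilon,\alpha)$ only through the signs of the quantities

$$V_{s'}(\omega')-V_{s'}(\omega'')\quad\text{and}\quad\alpha M_s^j-\beta V_j(\omega').$$

These are at most $2\Lambda^3$ linear forms in at most $2R+1$ variables. The usual count of the faces of a hyperplane arrangement shows that $q$ linear forms in $\nu$ variables have at most $\sum_{i\le\nu}2^i\binom qi\le(2q+1)^\nu$ sign patterns. The number of tests is therefore at most

$$3\Lambda^{R+4}(4\Lambda^3+1)^{2R+1}\le\Lambda^{18R}=2^{36Rk\log n}.\tag{12}$$

*Step 4. The colouring.* Orient $H$ so that every out-degree is 5 or 6. This can be done by joining a new vertex to all vertices and following an Euler tour. Give each vertex the colour that consists of its outgoing edges and, if there are only five, one more edge. Every edge is then used at least once, so exactly $6k-11k/2=k/2$ edges are used twice. A selection with these colours yields an assignment of cost $k$. By Lemma 4, applied to $\Omega$, such a selection exists with probability at least $1-\delta$.

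By (5), we have $(2^{36Rk\log n}+1)\delta<1$. In view of (12), we can fix a colouring that admits such a selection and passes all listed tests. Lemma 1 then gives $FYB=OPT=k$. Define

$$Z=\{t\mid\text{some }t\text{-kernel is good}\}.$$

The root belongs to $Z$, since $\emptyset$ is good.

*Step 5. Proof of* (a). Let $K$ be a good $t$-kernel, and suppose that $c_t(A)>0$. Then some entry $a_{ee'}>0$ has a positive coefficient in $c_t$. Apply Assumption 1 to the matrix whose only non-zero entry is a 1 in position $(e,e')$. It shows that $e$ and $e'$ belong to the assignment of every $\omega$ with $w_t^\omega>0$, and so to that of every $\omega\in\mathcal F_{t,K}$.

These assignments avoid the sets $B_v$. Hence $a'_{ee'}=1$, and both cells lie in every member of $\mathcal F_{t,K}$. As this family is $2\kappa$-spread over $K$ and $2\kappa>1$, both cells lie in $K$. Their colours share an edge, which contradicts the goodness of $K$.

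*Step 6. Proof of* (b). Given $\lambda$, $t\in Z$ and $\epsilon$, take a good $t$-kernel $K^*$ and the objects of Step 2. Consider the non-negative vectors on the subtree rooted at $s$ that have $w_s=1$, vanish outside $Z$, and satisfy the subproblem equations of that subtree. Let $f_s$ be the infimum of $\gamma w$ over these vectors, with $f_s=+\infty$ if there are none. For $s\ne0$ they form a compact set by Assumption 2, so the infimum is attained unless the set is empty. We claim that

$$f_s\le V_s(\omega)\quad\text{whenever }J_s(\omega)\text{ is defined and good}.\tag{13}$$

Assume (13) for all children of $s$, and let $J_s(\omega)$ be good. Then $K_s(\omega)$ is good. Also $s\in Z$, because $J_s(\omega)$ contains an $s$-kernel. Suppose that $f_s>V_s(\omega)$, and let $D$ be the set of children $j$ with $f_j<\infty$. The system

$$\sum_{j\in D}M_s^j\xi_j=d_s,\qquad\sum_{j\in D}f_j\xi_j\le V_s(\omega)-\gamma_s,\qquad\xi\ge0$$

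has no solution, since a solution could be combined with optimal vectors for the children to give $f_s\le V_s(\omega)$. By Farkas' lemma, there are $\alpha$ and $\beta\in\{0,1\}$ with

$$\alpha M_s^j\le\beta f_j\ \text{ for all }j\in D,\qquad\alpha d_s>\beta\,(V_s(\omega)-\gamma_s).\tag{14}$$

For each $\omega'\in\mathcal G_s(\omega)$, relations (6), (8) and (14) give

$$\sum_{j:\ \xi_j^{\omega'}>0}\xi_j^{\omega'}\big(\alpha M_s^j-\beta V_j(\omega')\big)=\alpha d_s-\beta\,(V_s(\omega')-\gamma_s)>0.$$

So some child satisfies (10). If $s$ is a leaf, this is already a contradiction. Otherwise (11) is a listed test, and the colouring passes it. Hence $J_j(\omega')$ is good for some $\omega'$ and $j=j(\omega')$. The induction hypothesis gives $f_j\le V_j(\omega')$. Then $j\in D$, and (14) gives $\alpha M_s^j\le\beta V_j(\omega')$, contrary to (10). This proves (13).

Finally, $K^*$ is good and the colouring passes (9), so $J_0(\omega)$ is good for some $\omega\in\mathcal F'$. By (13) and (7), $f_0<0$. Thus some $w\in Q_Z$ has $\gamma w<0$, which is (b). □

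## 5. Application to known procedures

In the basic formulation, the children of the root are the cells $e$, with cost $a_{ee}$. The children of $e$ are the pairs $(e,e')$ with $e'$ in a different row and column, with cost $a_{ee'}$. All subproblems are assignment problems and have at most $2n$ equations. The Lagrangeans of [2], [3] and [11] arise from different choices of linking equations. Theorem 1 has the following consequences.

(i) For each of these Lagrangeans, exact maximization over freely chosen sets of up to a constant times $n^2/\log^3n$ multipliers can remain at 0 forever, on an instance with $FYB=OPT>0$. Adding polynomially many valid linking equations affects only the constant.

(ii) Procedures of Hungarian type [1,13,14] transform the costs by solving assignment problems and by moving cost between equal variables. To represent them, make every variable a child of the root, give the root no equations, and treat all constraints as linking equations. Then $L(u)$ is the constant term of the transformed objective, provided that the other transformed costs are non-negative. Each operation changes at most $2n$ multipliers. So any sequence of these operations that keeps all transformed costs and the constant non-negative is a $2n$-ascent.

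(iii) The level-$\ell$ RLT formulation has $N=n^{O(\ell)}$. For $\ell$ up to a constant times $\sqrt n/\log^{3/2}n$, a procedure as in (ii) can therefore give 0 on an instance for which the level-1 linear program is exact and positive.

The Levelling algorithm changes all its multipliers at once and needs a separate statement. Say that (P) is *of levelling type* if its tree has depth two, the only equation at the root is $\sum_{\sigma\in C(0)}w_\sigma=n$, and the linking equations are

$$\sum_sp_{s\sigma}w_s-w_\sigma=0\quad\text{for all }\sigma\in C(0).\tag{15}$$

Here $s$ runs over the grandchildren of the root and $p_{s\sigma}\ge0$. We also require $\sum_{s\in C(\tau)}\sum_\sigma p_{s\sigma}\xi_s=1$ for every $\tau\in C(0)$ and every solution $\xi$ of its subproblem. The Lagrangean value at $\tau$ is then

$$c_\tau-u_\tau+\operatorname*{Min}_\xi\sum_{s\in C(\tau)}\Big(c_s+\sum_\sigma p_{s\sigma}u_\sigma\Big)\xi_s.$$

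This is non-decreasing in the other multipliers, and is unchanged when the same number is added to all multipliers. The updates of [3] exploit this structure.

The relaxation of [3] is obtained, up to a scaling of $u$, from the basic formulation with $p_{(e,e'),e'}=1/(n-1)$ and all other $p_{s\sigma}$ zero. Its assignment constraints at the root do not affect the value of (P). Indeed, if $X$ is a row or column sum of $(w_e)$, then (15) and $\sum_ew_e=n$ give $X=(n-X)/(n-1)$, so $X=1$.

**Theorem 2.** *Let* (P) *be of levelling type and satisfy Assumptions 1 and 2 and* (3). *Then there is a symmetric matrix $A$ with entries in $\{0,1,2\}$ such that $FYB=OPT>0$, while $L(u)\le0$ for every $u$.*

In particular, a formulation of levelling type whose subproblems are assignment problems of order at most $n$ needs $2^{\Omega(\sqrt{n/\log n})}$ variables to approximate $FYB$ within any factor. This holds whatever rule is used to update the multipliers.

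**Proof of Theorem 2.** Take $A$ and $Z$ from Proposition 1, and let $Z_1=Z\cap C(0)$. Since $Q_Z$ is not empty, neither is $Z_1$. For $\tau\in Z_1$, part (b) with $\lambda=0$ gives a point of $Q_Z$ with $w_\tau>0$. Hence the subproblem at $\tau$ has a solution $\xi^\tau$ that vanishes outside $Z$.

If $s\in Z$ and $p_{s\sigma}>0$, then $\sigma\in Z_1$. Otherwise the left side of (15) would be at least $p_{s\sigma}w_s$ throughout $Q_Z$, contrary to (b) with $\lambda$ a unit vector.

The numbers $\sum_{s\in C(\tau)}\xi_s^\tau p_{s\sigma}$, for $\tau,\sigma\in Z_1$, therefore form a stochastic matrix. Let $\mu\ge0$ be a stationary vector of this matrix with sum $n$. Put $w_0=1$, $w_\tau=\mu_\tau$, and $w_s=\mu_\tau\xi_s^\tau$ for $s\in C(\tau)$, with all other components zero. This point lies in $Q_Z$ and satisfies (15). Its cost is 0 by (a), so $L(u)\le0$ for every $u$. □

## 6. Conclusions

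Within the class of formulations considered here, the worst-case gap between multiplier adjustment and linear programming cannot be closed by a polynomial enlargement of the formulation. It persists with steps that involve almost $n^2$ multipliers, and for formulations of levelling type it persists with arbitrary steps.

The results are asymptotic, with large constants, and the instances have general cost matrices rather than the Koopmans–Beckmann form. Theorem 1 does not cover formulations chosen after inspecting the data, ascents started from other multipliers, or methods that let the bound fall below its initial value.

The exponent 2 cannot be raised with these instances. Apart from the subproblems of the basic formulation, Lemma 1 uses only the equations $y(E_v,e')-y(B_v,e')=x_{e'}$ for $e'\in E_{v'}$ and $v'$ adjacent to $v$. There are at most $11khn<3n^2$ of these, and with them as linking equations a single step reaches $OPT$. For arbitrary instances, $2n^3$ multipliers suffice to reach $FYB$. We do not know which exponent between 2 and 3 is the true one.

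## Appendix

We prove Lemma 4. A family $\mathcal H$ of sets is *$q$-small* if there is a family $\mathcal U$ with $\sum_{U\in\mathcal U}q^{|U|}\le1/2$ such that every member of $\mathcal H$ contains a member of $\mathcal U$. We use Bell's version [4, Theorem 3] of the Park–Pham theorem:

*Let $\mathcal H$ consist of subsets of a finite set, each of size at most $\ell$, where $\ell\ge2$. Suppose that $\mathcal H$ is not $q$-small, and let $0<\delta<1$. If each element is kept independently with probability $48q\log(\ell/\delta)\le1$, then the kept elements include a member of $\mathcal H$ with probability greater than $1-\delta$.*

Regard the prescription for $\omega$ as a set $P(\omega)$ of at most $k$ pairs (cell, colour). If one of these sets is empty, there is nothing to prove. Any set $U$ of pairs lies in $P(\omega)$ for at most a fraction $\kappa^{-|U|}$ of the members $\omega\in\mathcal G$. Indeed, if it lies in any of them, its cells are distinct and outside $K$. Hence, if every $P(\omega)$ contains a member of $\mathcal U$, then $\sum_{U\in\mathcal U}\kappa^{-|U|}\ge1$. So the family of prescriptions is not $(1/\kappa)$-small.

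By (5) we have $\delta<1$, and $48\kappa^{-1}\log(k/\delta)=1/462$. If each cell receives each of its colours independently with probability $1/462$, the theorem shows that some prescription is met with probability at least $1-\delta$.

We pass to one uniform colour per cell by changing one cell at a time, in the manner of McDiarmid [18]. Fix the colours of all other cells. Each prescription names at most one colour for the given cell. So either some prescription is met regardless of this cell, or there is a set $Y$ of colours such that a prescription is met exactly when the cell receives a colour in $Y$. This event has probability at most $|Y|/462$ under independent inclusion, and exactly $|Y|/462$ under one uniform colour. The change therefore never lowers the probability of success. □
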